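# The Limits of Irregularity in MacKay–Neal Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MacKay–Neal codes on the binary symmetric channel, with unbiased messages, a regular noise matrix, and $K\ge3$ message bits and $L\ge3$ noise bits per check. Replica theory predicts that, for every distribution of the message-bit degree $C$, optimal decoding attains Shannon's limit and the spinodal noise level is zero. We prove that both properties depend on the construction, and that both change at the tail $P(C>c)\asymp c^{-K/(K-1)}$. For rates up to $1/2$ and degrees at least three, Shannon's limit is attained for some $L$ if and only if the tail is $O(c^{-K/(K-1)})$. The same holds at higher rates with a larger minimum degree. For a given $L$, even constructions with two degrees can miss the limit. If the tail is heavier by a power, a linear-time decoder reaches arbitrarily small bit error below the spinodal point, and explicit distributions make this point positive at every rate. If the tail is $o(c^{-K/(K-1)})$, the spinodal point is zero and, with high probability, a given message bit is independent of every sufficiently small fraction of the received word.

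## 1. Introduction

Shannon's theorem [1] gives the largest noise level at which a code of given rate can be decoded reliably. Codes built from sparse matrices [2] raise two separate questions: whether optimal decoding reaches this level, and how much of it a fast decoder retains.

In a MacKay–Neal (MN) code [3] the receiver estimates a message $\xi$ from a syndrome $z=C_s\xi+C_n\zeta \pmod 2$. Here $\zeta$ is the channel noise, and the matrices $C_s$ and $C_n$ have $K$ and $L$ ones per row. A replica calculation by Kabashima, Murayama and Saad [4] indicated that regular MN codes attain Shannon's limit at finite connectivity. Vicente, Saad and Kabashima [5] extended it to irregular column weights. For unbiased messages and $K,L\ge3$ they reached two conclusions. First, the thermodynamic transition lies at Shannon's limit for every construction with at least two checks per bit. Second, the spinodal noise level $f_s$, which governs belief propagation (BP), is zero, and irregularity cannot raise it.

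Kasai [6] has recently proved the first statement for regular codes with $K=L=3$, with vanishing block error on all symmetric channels. A related bounded-degree family was treated earlier in [7]. We know of no corresponding theorem for irregular MN codes. The obstruction in the second statement is usually removed by supplying known bits, either at the boundary of a spatially coupled chain [8] or as pilots. Pilots are used in the erasure codes of Pfister, Sason and Urbanke [9], whose check-regular ensemble has $K=3$, $L=2$ and, before truncation, the critical tail found below. Uncoupled Gallager codes are now known to approach capacity under BP, but on the binary symmetric channel this requires irregular checks [10].

In this paper we determine how far the two conclusions of [5] extend when the noise matrix is regular. We attach to each construction a number $\Gamma$, which measures how strongly its edges concentrate on highly connected bits. Shannon's limit is missed whenever $\Gamma>2\ln2$. For rates up to $1/2$ and degrees at least three, it is attained whenever $\Gamma$ is below an absolute constant. That constant can be taken arbitrarily close to $1/4$ at low rates or large $L$. It follows that the first conclusion fails within the two-degree family of [5], and that it can hold only if $P(C>c)=O(c^{-K/(K-1)})$.

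The second conclusion changes at the same exponent. For lighter tails we prove it, together with a lower bound against all polynomial estimators of small linear degree. For tails heavier by a power we construct codes of every rate that are decoded in linear time at positive noise, with arbitrarily small bit error. They use no bias, pilots or coupling.

The exponent is already known from random $K$-SAT with power-law degrees. Friedrich *et al.* [11] showed that beyond it the most frequent variables alone make a formula unsatisfiable. The first step of our decoder uses their observation that these variables share many constraints.

Section 2 defines the ensemble and Section 3 treats optimal decoding. Section 4 recalls the facts about BP that we need. The decoder is analysed in Section 5 and the spinodal point in Section 6. Section 7 concludes.

## 2. Irregular MN codes

Throughout, $K,L\ge3$, the $N$ message bits are unbiased, and the channel flips each bit with probability $f<1/2$. We put $\theta=1-2f$. We write $h$ for the binary entropy in nats and set
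$$d(x)=\ln2-h\big(\tfrac{1-x}{2}\big),\qquad\text{so that}\qquad x^2/2\le d(x)\le x^2\ln2 .$$
"With high probability" (whp) refers to $N\to\infty$.

Let the degree $C\ge2$ have finite mean $\overline C>K$, and let $Q(t)$ be the least $c$ in its support with $P(C>c)\le t$. Message bit $j$ has degree $C_j=Q(j/N)$. We increase $C_1$ by less than $K$ so that $\sum_jC_j=KM$ for an integer $M$. The degrees are thus placed at their quantiles, whereas [5] samples them. The largest is $\Delta=o(N)$, and $N/M\to R=K/\overline C$.

The matrix $C_s$ is uniform among binary $M\times N$ matrices with these column weights and row weight $K$. Independently, $C_n$ is uniform among binary $M\times M$ matrices with row and column weight $L$.

The share of edges held by the most connected fraction $t$ of the bits is
$$\Lambda(t)=\frac1{\overline C}\int_0^tQ(s)\,ds .$$
Shannon's limit is the noise level $f_*$ with $h(f_*)=(1-R)\ln2$. With $\theta_*=1-2f_*$, define
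$$B=\sup_{0<t\le1}\frac{\Lambda(t)^K}{t},\qquad \Gamma=\frac{\theta_*^{2L}B}{R}. \tag{1}$$
Since $tQ(t)\le\overline C\Lambda(t)$, the constant $B$ is finite exactly when $Q(t)=O(t^{1/K-1})$. Equivalently, $P(C>c)=O(c^{-K/(K-1)})$.

As in [5], a singular $C_n$ is handled by deleting rows and columns. Choose, as a function of $C_n$, a largest invertible submatrix $C_n[\mathcal I,\mathcal J]$, and transmit $C_n[\mathcal I,\mathcal J]^{-1}C_s[\mathcal I]\,\xi$. We show after Lemma 2 that $\mathbb E|\mathcal I|=M-o(M)$, so the rate tends to $R$. The receiver can draw artificial noise bits for the columns outside $\mathcal J$. Its information then consists of those bits and the entries of $z=C_s\xi+C_n\zeta$ in $\mathcal I$.

Decoding is *errorless* if the expected fraction of wrong message bits tends to zero. For even $K$ a message and its complement have the same codeword, so errors are counted up to a global flip. A construction *attains Shannon's limit* if errorless decoding is possible for every $f<f_*$.

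We generate each matrix by pairing bit sockets with row sockets uniformly, conditioned on the pairing being *simple*, meaning that no bit occurs twice in a row. Since the degrees may be unbounded, the conditioning needs some care.

**Lemma 1.** *(a) An unconditioned pairing is simple with probability $e^{-o(N)}$.*

*(b) In the simple pairing for $C_s$, condition on any partial pairing that leaves $n\ge KM/2$ row sockets free. A given free row socket is paired with a given free socket of a bit not yet seen in that row with probability $(1+o(1))/n$, uniformly. The analogous statement holds for $C_n$.*

*Proof.* (a) Choose a constant such that the bits of larger degree hold at most a quarter of the sockets, and pair these sockets first. Each causes a repetition with probability $O(\Delta/M)=o(1)$. What remains is a pairing with bounded degrees, which is simple with probability bounded away from zero [12].

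(b) We use switchings, as in [12]. Take a simple completion that pairs the row socket $e$ with the bit socket $\alpha$. All but at most $2K\Delta$ of the unexposed pairs can exchange partners with $(e,\alpha)$ and leave the pairing simple. The result determines the original completion. Hence
$$P(e\leftrightarrow\alpha)\le(n-2K\Delta)^{-1}, \tag{2}$$
and this holds for any $n>2K\Delta$.

Now let $\alpha,\alpha'$ be free sockets of bits not yet seen in the row of $e$. Given $e\leftrightarrow\alpha$, exchange $\alpha$ and $\alpha'$. This preserves simplicity if they belong to the same bit. Otherwise it fails only if the bit of $\alpha'$ occurs in the row of $e$, or the bit of $\alpha$ occurs in the row of $\alpha'$. By (2) both events have probability $O(\Delta/n)$; for the second, first expose all sockets of the bit of $\alpha$. So the $n-O(\Delta)$ possible partners of $e$ are equally likely up to a factor $1+o(1)$. ∎

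## 3. Equilibrium theory

For $s\in\{0,1\}^N$, let $u\le1/2$ be the fraction of message sockets carrying the less frequent value. Define $w\le1/2$ in the same way for $\tau\in\{0,1\}^M$. Put
$$x=1-2u,\qquad y=1-2w,\qquad \mu=Ku+Lw,$$
and let $G(u,w)$ be the largest of
$$G_1=\ln\frac{2}{1+x^Ky^L},\qquad G_2=h(w)+\frac{y^2}{2}\big(1-x^Ky^{L-2}\big)^2,\qquad G_3=\frac\mu2\ln\frac e\mu-\frac{\mu^2}{3}.$$

**Lemma 2.** *Uniformly in $s$, $\tau$ and $b$, we have $P(C_ss+C_n\tau=b)\le e^{-MG(u,w)+o(M)}$.*

*Proof.* By Lemma 1(a) we may use unconditioned pairings. Complementing $s$ or $\tau$ only changes $b$, so assume that $u$ and $w$ are the fractions of ones. The values on the row sockets form a uniform pattern among $\exp\{M[Kh(u)+Lh(w)]-O(\ln M)\}$ possibilities.

Choose uniformly a pattern with row parities $b$. Let $X$ be a uniformly chosen row of it, and let $\Pi$ be the parity of $X$. The coordinates of $X$ have means $u_i$, of which $K$ equal $u$ and $L$ equal $w$. By subadditivity of entropy there are at most $e^{MH(X|\Pi)}$ such patterns. It therefore suffices to show that
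$$D=\sum_ih(u_i)-H(X|\Pi)$$
is at least each $G_k$. Note that $D$ is the average relative entropy of the law of $X$ given $\Pi$ with respect to the product law $P_0$ with means $u_i$.

Each parity class has $P_0$-probability at most $(1+x^Ky^L)/2$. This gives $D\ge G_1$.

Deleting one noise coordinate does not change $H(X|\Pi)$. So $D-h(w)$ is the average relative entropy of the remaining coordinates. In $\pm1$ notation their product has mean $x^Ky^{L-1}$ under $P_0$. Given $\Pi$, this product equals the deleted coordinate up to a fixed sign, so the absolute values of its conditional means average at least $y$. Pinsker's and Jensen's inequalities give $D\ge G_2$.

Finally, for $\mu>0$ put $r_i=u_i/\sqrt\mu$. The sum of $\prod_ir_i^{X_i}$ over either parity class is at most $\cosh(\sum_i r_i)\le e^{\mu/2}$. Gibbs' inequality gives $H(X|\Pi)\le\mu/2-\sum_iu_i\ln r_i$. Since
$$-\sum_i(1-u_i)\ln(1-u_i)\ge\sum_iu_i(1-u_i)\ge\mu-\mu^2/3,$$
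we obtain $D\ge G_3$. ∎

Taking $s=0$, $b=0$ and using $G\ge h(w)$ gives $\mathbb E|\ker C_n|\le e^{o(M)}$. By Jensen's inequality, $\mathbb E|\mathcal I|=M-o(M)$.

### 3.1 An upper bound on the rate

The checks that involve only highly connected bits may be more numerous than those bits can randomise. The next bound applies Gallager's entropy argument [2] to these checks.

**Theorem 1.** *If errorless decoding is possible at noise level $f$, then for every $0<t\le1$*
$$R\ln2+h(f)\le\ln2-\big[\Lambda(t)^Kd(\theta^L)-Rt\ln2\big]. \tag{3}$$
*In particular, Shannon's limit is not attained if $\Gamma>2\ln2$.*

*Proof.* All entropies are conditional on the code. By Lemma 1(b), an expected $M(\Lambda(t)^K+o(1))$ rows have all their message bits among the first $\lfloor tN\rfloor$. Given those bits, the syndrome bit of such a row has entropy $\ln2-d(\theta^L)$. Hence
$$H(z)\le tN\ln2+M\ln2-M\Lambda(t)^Kd(\theta^L)+o(M).$$
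If (3) fails, $H(\xi,\zeta|z)=N\ln2+Mh(f)-H(z)$ is of order $M$. The noise outside $\mathcal J$ carries entropy $o(M)$, and together with $\xi$ and $z$ it determines $\zeta$. So the entropy of $\xi$ given the received word is also of order $M$, and Fano's inequality excludes errorless decoding.

If $\Gamma>2\ln2$, the bracket in (3) is positive at $f_*$ for some $t$, because $d(\theta^L)\ge\theta^{2L}/2$. By continuity, (3) then fails at some $f<f_*$. ∎

### 3.2 Attaining Shannon's limit

Up to a constant factor in $\Gamma$, this is the only obstruction caused by high degrees.

**Theorem 2.** *Let $\gamma<1/4$ and $R_1<1$. There are constants $C_0=C_0(R_1)\ge3$, $R_0=R_0(\gamma,R_1)>0$ and $L_0=L_0(\gamma,R_1)$ with the following property. A construction with $R\le R_1$, all degrees at least $C_0$, and $\Gamma<\gamma$ attains Shannon's limit provided that $R\le R_0$ or $L\ge L_0$. One may take $C_0(1/2)=3$.*

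The last proviso can be removed by lowering $\gamma$. Indeed $B\ge1$ and $\theta_*^2\ge R$ give $\Gamma\ge R^{L-1}$, so the proviso holds automatically when $\Gamma<R_0^{L_0}$. Thus for rates up to $1/2$ and degrees at least three, one absolute bound on $\Gamma$ suffices for all $K,L\ge3$.

As in [3, 6], we count competing solutions. The irregularity enters through the following estimate. Write $\Lambda_N(j/N)=\sum_{i\le j}C_i/KM$, and put $x(\sigma)=\sum_jC_j\sigma_j/KM$ for $\sigma\in\{\pm1\}^N$.

**Lemma 3.** *Suppose that $\Lambda_N(t)\le\alpha t^{1/K}+\beta t$ for all $t=j/N$. For uniform $\sigma$ and every $J\ge0$,*
$$P\big(|x(\sigma)|>\alpha(4J)^{1/K}+\beta\sqrt{2J}\big)\le2e^{-NJ}.$$

*Proof.* Consider any set of at least $2^Ne^{-NJ}$ vectors, and let $m_j$ be the mean of $\sigma_j$ over it. Subadditivity of entropy gives $\sum_jm_j^2/2\le\sum_jd(m_j)\le NJ$. Let $t(v)$ be the fraction of indices with $m_j>v$. Then $\int_0^1v\,t(v)\,dv\le J$ and $\int_0^1t(v)\,dv\le\sqrt{2J}$. By Hölder's inequality,
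$$\Big(\int_0^1t(v)^{1/K}dv\Big)^K\le J\Big(\int_0^1v^{-1/(K-1)}dv\Big)^{K-1}=J\Big(\frac{K-1}{K-2}\Big)^{K-1}\le4J .$$
The mean of $x(\sigma)$ over the set is at most $\int_0^1\Lambda_N(t(v))\,dv\le\alpha(4J)^{1/K}+\beta\sqrt{2J}$. So the set on which $x(\sigma)$ exceeds this value has fewer than $2^Ne^{-NJ}$ elements. The lower tail is symmetric. ∎

Let $\bar h(v)=h(\min\{v,1/2\})$. This function is concave and nondecreasing, and $R\bar h(v/R)$ is nondecreasing in $R$. Define
$$S(u)=\min\Big\{R\ln2-\frac{Rx^K}{4B},\ R\bar h\Big(\frac{Ku}{RC_0}\Big)\Big\},\qquad T(w)=\min\Big\{h(w),\ h(f)-\frac{(y-\theta^2)_+^2}{2}\Big\}.$$

At most $e^{MS(u)+o(M)}$ vectors $s$ have a given $u$. The first bound is Lemma 3 with $\alpha=B^{1/K}+o(1)$ and $\beta=0$. The second holds because $s$ or its complement has at most $KMu/C_0$ ones.

Call a noise vector *typical* if its weight is within $M^{2/3}$ of $fM$. For typical $\zeta$, at most $e^{MT(w)+o(M)}$ typical vectors $\zeta'$ give $\tau=\zeta+\zeta'$ a prescribed $w$. The bound $h(w)$ is immediate. For the other, each typical $\zeta'$ has probability $e^{-Mh(f)+o(M)}$ under the noise law. Its overlap with $\zeta$ has mean $\theta^2+o(1)$ under that law, so Hoeffding's inequality [13] applies.

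**Lemma 4.** *The constants of Theorem 2 can be chosen so that the following holds. Suppose that $R\le R_1$, that $R\le R_0$ or $L\ge L_0$, that $f<f_*$, and that $\theta^{2L}B/R\le\gamma$. Then $S(u)+T(w)<G(u,w)$ whenever $\mu>0$.*

*Proof.* Since $C_0,L\ge3$, for small $\mu$ we have
$$S+T\le\bar h(Ku/3)+\bar h(Lw/3)\le2\bar h(\mu/6)\le\frac\mu3\ln\frac{6e}{\mu}.$$
This is less than $G_3$ for $0<\mu\le\mu_0$, where $\mu_0$ is an absolute constant. Define $\mu_1$ by $e^{-2\mu_1}=2^{1-R_1}-1$. Choose $C_0\ge3$ so large that
$$R_1\bar h\Big(\frac{\mu}{R_1C_0}\Big)<\max\Big\{\ln\frac2{1+e^{-2\mu}},\ G_3\Big\}\qquad(\mu_0\le\mu\le\mu_1). \tag{4}$$
For $R_1=1/2$ the value $C_0=3$ is enough. In that case $\mu_1<0.45$, and $G_3$ exceeds the left side by at least
$$G_3-\frac\mu3\ln\frac{3e}{2\mu}=\frac\mu6\Big(\ln\frac{4e}{9\mu}-2\mu\Big)>0 .$$

Suppose that no $R_0,L_0$ exist. Then there is a sequence of parameters and points with $\mu\ge\mu_0$ and $S+T\ge G$, along which either $L\to\infty$, or $L$ is constant and $R\to0$. From $S+T\ge G_1$ we get
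$$x^Ky^L\ge\ln(1+x^Ky^L)\ge\frac{Rx^K}{4B}+\big[(1-R)\ln2-T\big]. \tag{5}$$
Since $f<f_*$, the bracket is strictly greater than $(y-\theta^2)_+^2/2$. Hence $x,y>0$ and $y^L\ge R/4B\ge\theta^{2L}/4\gamma$. It follows that
$$y-\theta^2\ge y\big(1-(4\gamma)^{1/L}\big)\ge y(1-4\gamma)/L .$$
Using (5) again,
$$y^{L-2}\ge(1-4\gamma)^2/2L^2. \tag{6}$$

If $L$ is constant and $R\to0$, then (6) bounds $y$ away from zero. Also $x^Ky^{L-2}\le e^{-2\mu_0/3}$. So $G_2-h(w)$ is bounded away from zero, whereas $S+T\le R\ln2+h(w)$. This is a contradiction.

If $L\to\infty$, then (6) gives $y\to1$, so $T\le h(w)\to0$. Since $x^Ky^L\le e^{-2\mu}$, (5) gives $\mu\le\mu_1+o(1)$. Now $S$ is at most the left side of (4) and $G$ is at least its right side. A limit point of $\mu$ contradicts (4). ∎

*Proof of Theorem 2.* The receiver may add noise. We can therefore take $f<f_*$ so close to $f_*$ that $\theta^{2L}B/R\le\gamma$.

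Decode by drawing $(\xi',\zeta')$ from the posterior. Both $\zeta$ and $\zeta'$ have the law of the noise, so whp both are typical. The vectors $s=\xi+\xi'$ and $\tau=\zeta+\zeta'$ satisfy $C_ss+C_n\tau=b$ for some $b$ supported outside $\mathcal I$. Whp $b$ is one of the $e^{o(M)}$ vectors of weight $o(M)$.

Fix a small $\varepsilon>0$. By Lemma 4 and continuity, $G-S-T$ has a positive minimum on $\mu\ge\varepsilon$. Lemma 2 and a union bound show that whp $\mu<\varepsilon$. So $s$ or its complement has at most $\varepsilon M$ ones.

For odd $K$ the second case is impossible. The weight of $\tau$ is at most $(2f+o(1))M$, so $\tau$ is close to zero, and an $s$ close to the all-one vector would violate almost every check. ∎

Since $\Gamma\to0$ as $L\to\infty$ when $B$ is finite, and $\Gamma=\infty$ otherwise, Theorems 1 and 2 give an exact characterisation.

**Corollary.** *Fix $K\ge3$ and a degree distribution with $R\le1/2$ and $C\ge3$, or more generally with $R\le R_1$ and $C\ge C_0(R_1)$. If $P(C>c)=O(c^{-K/(K-1)})$, Shannon's limit is attained for all large $L$. Otherwise it is attained for no $L\ge3$.*

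### 3.3 Elite and ordinary bits

The examples of [5] have a fraction $t_e$ of elite bits of degree $C_e$, the others having degree $C_o$. On each linear piece of $\Lambda$, the ratio $\Lambda(t)^K/t$ is largest at an endpoint. Hence $B=\max\{1,\Lambda(t_e)^K/t_e\}$.

Take their values $K=L=3$, $C_o=4$ and $\overline C=15$. Then $R=1/5$, $\theta_*>0.51$, $t_e=11/(C_e-4)$ and $\Lambda(t_e)\ge11/15$. Theorem 1 shows that Shannon's limit is missed for every $C_e\ge450$.

Now keep $K=L=3$, fix $C_o\ge3$ and let $\overline C\to\infty$. Then $\theta_*^2\sim2R\ln2$ and $\Gamma\sim9(2\ln2)^3C_e/\overline C^{\,3}$. For large $\overline C$, Shannon's limit is therefore attained if $C_e\le0.010\,\overline C^{\,3}$ and missed if $C_e\ge0.058\,\overline C^{\,3}$.

Theorem 2 does need some condition on the low degrees. For $K=3$, $C_o=2$, $R=0.96$ and large $C_e$, inequality (3) fails at $f=0$ for every $L$, although $\Gamma\to0$ as $L\to\infty$.

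## 4. Belief propagation

From now on bits take values $\pm1$, except in linear algebra over $\{0,1\}$. Let $\lambda_c=cP(C=c)/\overline C$ and $\lambda(v)=\sum_c\lambda_cv^{c-1}$. Multiply each BP message by the true value of its bit. The laws $\pi$ and $\rho$ of the messages $x$ and $y$ sent by message and noise bits then evolve by
$$\hat x=\prod_{i=1}^{K-1}x_i\prod_{l=1}^{L}y_l,\qquad \hat y=\prod_{i=1}^{K}x_i\prod_{l=1}^{L-1}y_l,$$
$$x'=\tanh\sum_{i=1}^{c-1}\operatorname{atanh}\hat x_i,\qquad y'=\tanh\Big(\zeta\operatorname{atanh}\theta+\sum_{l=1}^{L-1}\operatorname{atanh}\hat y_l\Big). \tag{7}$$
All variables on the right are independent, $c$ has law $(\lambda_c)$, and $\zeta=-1$ with probability $f$. These are the saddle-point equations of [5], also known as density evolution.

Each law describes a symmetric channel, whose Bhattacharyya parameter we denote by $Z$. We use the following standard facts [14, Ch. 4].

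- The recursion preserves the ordering of channels by degradation.
- $Z$ is multiplicative at bits. At a check, the outgoing $1-Z$ is at least the product of the incoming values of $1-Z$.
- A hard decision errs with probability at most $Z/2$. The physical channel has parameter $Z_f=2\sqrt{f(1-f)}$.
- The second moment of a message is multiplicative at checks and subadditive at bits. For the latter see [10, eq. (1)].

With unbiased messages the paramagnetic state $x=0$ is always a fixed point, and the question is whether it attracts. Start (7) with $\rho$ describing the physical channel and $\pi$ describing a binary symmetric channel of flip rate $p_0$. The *spinodal point* $f_s$ is the supremum of the $f$ for which the iteration converges to $x=y=1$ from every $p_0<1/2$. We set $f_s=0$ if there is no such $f$. By degradation, convergence holds for every $f<f_s$. This formalises the test by random perturbations of the ferromagnetic state in [5, Section 6].

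## 5. Error-correction: elite bits first

The inequality $f<f_s$ does not by itself provide a decoder, since the receiver has no initial correlation with the message. When the tail is heavy, this correlation can be extracted from the syndrome.

**Theorem 3.** *Suppose that $P(C>c)\ge c^{-\nu}$ for all large $c$, where $\nu<K/(K-1)$. For every $0<f<f_s$ and $\varepsilon>0$ there is a decoder using $O(N)$ arithmetic operations whose expected fraction of wrong message bits is at most $\varepsilon$ for large $N$.*

*Proof.* Replace the syndrome bits outside $\mathcal I$ by fair coins. For each row $a$ write $z_a=\eta_a\prod_{j\in a}\xi_j$. The vector $\eta$ is independent of $C_s$ and $\xi$, and whp its average is $\theta^L+o(1)$.

Call the first $\lfloor\delta N\rfloor$ bits *elite*, where $\delta$ is a small constant chosen last. The decoder has three stages.

1. Estimate the product of every $K$ of the first $4K$ bits by a majority over the rows with exactly that support. These products determine the $4K$ bits, up to a global sign if $K$ is even.
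2. Treat the other elite bits in order. A row is *ready at time $j$* if exactly $K-1$ of its message bits precede $j$. Each ready row $a$ containing $j$ votes $z_a\prod_{i\in a\setminus j}\hat\xi_i$, and $\hat\xi_j$ is the majority vote.
3. Clamp the elite bits to their estimates and run a bounded number of BP iterations on the rest.

The cost is $O(N)$. For even $K$ we fix the sign of $\xi$ so that $\xi_1=\hat\xi_1$. Below, $k$ and $A$ denote positive constants independent of $\delta$, $j$ and $N$, whose values may change.

*The supply of rows.* Put $\kappa=K/\nu-(K-1)>0$. For small $\delta$ every elite bit has $C_j\ge(N/j)^{1/\nu}$. Fix $4K<j\le\delta N$ and let $m=\lfloor(N/j)^{1/\nu}\rfloor$.

We expose rows one at a time, using at most $jm/4$ sockets in all. At every step, the bits that precede $j$ and have not appeared in the current row retain at least $(j-1-K)m-jm/4\ge jm/4$ free sockets. By Lemma 1(b), the next socket of the row goes to such a bit with conditional probability at least $kjm/N$. For small $\delta$, it goes to a bit of index at least $j$ with probability at least $1/2$.

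First expose the rows of $m$ sockets of bit $j$. The number $n_j$ of votes for $j$ then dominates a binomial variable of mean $km(jm/N)^{K-1}$. By the Chernoff bound,
$$P\big(n_j<k(N/j)^\kappa\big)\le e^{-k(N/j)^\kappa}. \tag{8}$$

In a separate exposure, take a free socket of a bit preceding $j$ and expose its row, repeating $\lfloor jm/4K\rfloor$ times. The number of ready rows dominates a binomial variable of mean
$$kN(jm/N)^{K-1}\ge kN(j/N)^{1-1/K}\ge k\max\{j,N^{1/K}\}.$$
Given its size, the set of ready rows is uniform and independent of $\eta$, because the rows of $C_s$ are exchangeable. Hoeffding's inequality for sampling without replacement [13] and a union bound show that whp, for all $4K<j\le\delta N$,
$$\text{at least }kj\text{ rows are ready, and }\eta\text{ averages at least }\theta^L/2\text{ over them.} \tag{9}$$

*Stage 1.* Take $m=\lfloor(N/4K)^{1/\nu}\rfloor$. Given $K$ of the first $4K$ bits, expose the rows of $\lfloor m/2\rfloor$ sockets of one of them. Each of the others keeps at least $m/2$ free sockets. So each row has the required support with conditional probability at least $k(m/N)^{K-1}$. Whp there are at least $kN^\kappa$ such rows, and by exchangeability their majority is whp correct.

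*Stage 2.* Let $\mathcal F_j$ be generated by $\xi$, $\eta$ and the first $j-1$ columns of $C_s$. For each ready row $a$, the sign
$$\omega_a=\eta_a\prod_{i\in a,\ i<j}\xi_i\hat\xi_i$$
is $\mathcal F_j$-measurable. The row votes correctly exactly when $\omega_a=1$. Call time $j$ *sound* if there are ready rows and $\omega$ averages at least $\theta^L/4$ over them.

Permuting the ready rows within columns $j,\dots,N$ preserves all row and column weights. So, given $\mathcal F_j$ and $n_j$, the voting rows form a uniform subset of the ready rows. With (8), Hoeffding's inequality gives
$$P(j\text{ is sound and }\hat\xi_j\ne\xi_j)\le p(j/N),\qquad p(t)=2e^{-kt^{-\kappa}}.$$

Let $W_j$ be the total degree of the bits up to $j$ that are decided wrongly at sound times. Then $\mathbb EW_j\le KMp(j/N)$. Apply Markov's inequality at the times $\lfloor2^{-i}\delta N\rfloor$, with thresholds $KM\sqrt{p(2^{-i}\delta)}$. Except with probability $\sum_{i\ge0}\sqrt{p(2^{-i}\delta)}$, which tends to zero with $\delta$, we obtain
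$$W_j\le KM\sqrt{p(2j/N)}\qquad\text{for all }j\le\delta N. \tag{10}$$

Assume (9), (10) and the success of stage 1. If all times before $j$ are sound, wrong estimates affect at most $W_j$ ready rows. They lower the average in (9) by at most $2W_j/kj$. This is below $\theta^L/4$ for small $\delta$, since $\sqrt{p(2t)}/t\to0$ as $t\to0$. By induction every time is sound. Hence wrong elite estimates enter at most $KM\sqrt{p(2\delta)}$ rows.

*Stage 3.* Suppose first that the elite bits are clamped to their true values and that the whole true syndrome is available. The remaining graph has degrees at most $A/\delta$. By Lemma 1(b) it is locally a tree, and BP follows (7) with the elite messages replaced by $1$. This replacement only improves the laws.

Let $X=1-Z(\pi)$. Initially $X=\Lambda(\delta)\ge\delta$. With $v=(1-Z_f)^LX^{K-1}$, one iteration gives
$$X'\ge1-\lambda(1-v).$$
For small $X$ the tail assumption yields
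$$1-\lambda(1-v)\ge(1-e^{-1})\sum_{c>1+1/v}\lambda_c\ge kX^{(K-1)(\nu-1)}.$$
The exponent is less than one. By monotonicity, $X'\ge\min\{2X,X_0\}$ for a constant $X_0>0$ independent of $\delta$.

After $\lceil\log_2(1/\delta)\rceil$ iterations, $\pi$ is therefore at least as informative as a binary symmetric channel of flip rate $(1-X_0)/2$. The law $\rho$ is always at least as informative as the physical channel. Since $f<f_s$, a further number of iterations independent of $\delta$ brings the bit error below $\varepsilon/2$. The total number of iterations is $n=O(\ln(1/\delta))$.

The actual computation differs from this one only near rows that contain a wrong elite estimate or lie outside $\mathcal I$. Each such row influences at most $(A/\delta)^{2n+2}$ decisions. The fraction of decisions affected is thus at most
$$e^{O(\ln^2(1/\delta))}\sqrt{p(2\delta)}+o(1).$$
The first term tends to zero with $\delta$. Choosing $\delta$ small completes the proof. ∎

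## 6. The spinodal point

### 6.1 Heavy tails

We now show that Theorem 3 applies at every rate. The degree distribution is the binomial series that Shokrollahi [15] used for erasure codes, here left untruncated.

**Theorem 4.** *For any $K,L\ge3$ and $0<R<1$, let*
$$\lambda(v)=1-(1-v)^g,\qquad g=\frac{R}{K-R}.$$
*This construction has rate $R$, has all degrees at least two, and satisfies the hypothesis of Theorem 3. Its spinodal point obeys*
$$2\sqrt{f_s(1-f_s)}\ \ge\ \inf_{0<q\le1}\frac{q}{\big[1-(1-q)^{L/(1-R)-1}\big]^{L-1}}\ >\ 0. \tag{11}$$

*Proof.* The coefficients $\lambda_c$ are positive for $c\ge2$ and of order $c^{-1-g}$. So $P(C>c)\asymp c^{-1-g}$, with $1+g=K/(K-R)<K/(K-1)$. The rate is $K\int_0^1\lambda=Kg/(1+g)=R$.

The parameters $p=Z(\pi)$ and $q=Z(\rho)$ satisfy
$$1-p'\ge\big[(1-p)^{K-1}(1-q)^L\big]^g,\qquad q'\le Z_f\big[1-(1-p)^K(1-q)^{L-1}\big]^{L-1}.$$
Initially $p<1$, and always $q\le Z_f<1$. Since $g(K-1)<1$, the first inequality keeps $-\ln(1-p)$ bounded.

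Let $p$ and $q$ now denote the upper limits along the iteration. The first inequality gives $(1-p)^{1-g(K-1)}\ge(1-q)^{gL}$, that is,
$$(1-p)^K\ge(1-q)^{RL/(1-R)}.$$
The second then gives $q\le Z_f[1-(1-q)^{L/(1-R)-1}]^{L-1}$. If $Z_f$ is below the infimum in (11), this forces $q=0$ and hence $p=0$. The infimum is positive because its denominator is at most $Lq/(1-R)$. ∎

When $L/(1-R)$ is an integer, the infimum in (11) is the erasure threshold of the regular Gallager code of column weight $L$ and rate $R$. For $L=3$ and $R=1/2$ it equals $0.4294\ldots$ [14]. The code with $K=L=3$ and $\lambda(v)=1-(1-v)^{1/5}$ therefore has rate $1/2$ and $f_s>0.048$ with unbiased messages.

### 6.2 Light tails

On the other side of the critical exponent the conclusion of [5] is correct, and the obstruction is not special to BP. The proof adapts to irregular degrees the count of short dependencies that is standard for random parity constraints (see, for example, [16]).

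**Theorem 5.** *Suppose that $P(C>c)=o(c^{-K/(K-1)})$. Then $f_s=0$. Moreover, there is $\delta>0$ with the following property. For any prescribed set of boundedly many message positions, whp over the code, the message bits in these positions are independent of every set of at most $\delta N$ received bits.*

*Proof.* The hypothesis gives $Q(t)=o(t^{1/K-1})$ and $\Lambda(t)=o(t^{1/K})$. Let $m$ be the second moment of $\pi$. For every $f$ and $t$, one iteration of (7) gives
$$m'\le\sum_c\lambda_c\min\{1,cm^{K-1}\}\le\Lambda(t)+\frac{m^{K-1}}{\overline C}\int_t^1Q(s)^2ds .$$
Since $K\ge3$, the integral is $o(t^{2/K-1})$. Taking $t=m^K$ gives $m'=o(m)$. The paramagnetic state therefore attracts all weak initial conditions, and $f_s=0$.

For the second assertion we work over $\{0,1\}$. Fix $b\in\{0,1\}^N$ and a vector $v\in\{0,1\}^M$ of weight $\ell\le M/4$. By (2), $P(v^TC_s=b)$ is at most $2^{K\ell}$ times its value for independently chosen sockets. Fourier inversion bounds the latter by $\mathbb E|x(\sigma)|^{K\ell}$.

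For every $\alpha>0$ the hypothesis of Lemma 3 holds with some $\beta$. Integrating its tail bound gives
$$\mathbb E|x(\sigma)|^{K\ell}\le2^{K\ell+1}\big[(4\alpha^K/N)^\ell\,\ell!+(\beta^2K\ell/N)^{K\ell/2}\big].$$
There are at most $M^\ell/\ell!$ vectors of weight $\ell$. For $\ell\le\min\{N,M/4\}$, the expected number of them with $v^TC_s=b$ is thus at most
$$2(A\alpha^K)^\ell+2\big(A_\beta\sqrt{\ell/N}\big)^\ell,$$
where $A$ depends only on $K$ and $R$, and $A_\beta$ also on $\beta$.

Choose $\alpha$ and then $\delta_1>0$ so that this is at most $4\cdot2^{-\ell}$ for $\ell\le\delta_1M$. For each fixed $\ell$ the expectation tends to zero, since $\alpha$ is arbitrary. By dominated convergence, whp there is no solution with $1\le|v|\le\delta_1M$, uniformly in $b$. Complementing $v$ adds the fixed vector of degree parities to $b$. So whp there is also no solution with $(1-\delta_1)M\le|v|<M$.

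For a vector $v$ of intermediate weight, use the unconditioned pairing. Expose $kN$ columns of lowest degree, with $k>0$ so small that they use at most $\delta_1KM/2$ sockets. The last socket of each column falls inside the support of $v$ with conditional probability at least $\delta_1/2$, and likewise outside it. With Lemma 1(a),
$$P(v^TC_s=b)\le(1-\delta_1/2)^{kN}e^{o(N)}. \tag{12}$$

Suppose that the prescribed message bits are not independent of some $\delta N$ received bits. Then a nonzero parity $b$ of these message bits equals a parity $a$ of at most $\delta N$ transmitted bits. This means that $v^TC_s=b$, where $v^T=a^TC_n[\mathcal I,\mathcal J]^{-1}$ is extended by zeros.

There are at most $e^{Mh(\delta)}$ such vectors $v$, and they depend only on $C_n$. None is the all-one vector: that would make $C_n$ invertible and $a$ the vector of its column parities, which would then have weight $M$. For small $\delta$, a union bound using (12) excludes the intermediate weights. The other weights were excluded above, and there are only boundedly many choices of $b$. ∎

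Consequently, for prescribed $i\ne j$, whp every polynomial of degree at most $\delta N$ in the received bits is uncorrelated with $\xi_i$ and with $\xi_i\xi_j$, even if its coefficients depend on the code. This is not a lower bound for all efficient algorithms. At $f=0$, for example, it does not exclude Gaussian elimination.

### 6.3 The critical tail

The codes of Theorem 3 have $B=\infty$ and miss Shannon's limit, while those of Theorem 5 have $f_s=0$. At the critical exponent both defects can be avoided.

Take $K=3$ and $\lambda(v)=(1-\sqrt{1-v})^2$. Then $C\ge3$, $R=1/2$ and $P(C>c)\asymp c^{-3/2}$. By the Corollary, Shannon's limit is attained for large $L$.

In the notation of Theorem 4, $p'\le[1-(1-p)(1-q)^{L/2}]^2$. Put $\omega=(1-Z_f)^{L/2}$. If $\omega>1/2$, iteration from any $p<1$ has upper limit at most $(1-\omega)^2/\omega^2$. The upper limits $p$ and $q$ thus tend to zero with $f$, uniformly in the initial condition. They also satisfy $p\le(p+Lq)^2$ and $q\le(3p+Lq)^2$, so both vanish for small $f$. Hence $f_s>0$.

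## 7. Conclusions

For unbiased MN codes with $K,L\ge3$ and a regular noise matrix, the equilibrium and dynamical predictions of [5] share a boundary, the degree tail $c^{-K/(K-1)}$. Lighter tails attain Shannon's limit when $L$ and the minimum degree are large enough, but leave BP trapped in the paramagnetic state. Tails heavier by a power always miss the limit, but suitable ones are decoded in linear time at positive noise. Both effects come from the checks that contain only elite bits.

Three questions remain open. We have not computed $R_0$ and $L_0$, so Theorem 2 does not decide particular small constructions such as the one with $C_e=30$ in [5]. The range $1/4\le\Gamma\le2\ln2$ is undecided. Finally, the decoder of Section 5 uses the strict inequality $\nu<K/(K-1)$, and we have not proved that the critical codes of Section 6.3 can be decoded efficiently without an initial correlation.
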